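# Locating the rendezvous of multi-agent systems under asynchronous cloud communication

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work we ask where agents meet when they run the promise-based cloud algorithm of Bowman, Nowzari and Pappas. That algorithm lets an agent work against the common objective for part of each dive, to an extent set by a parameter $\sigma$, so it need not preserve the average or the convex hull. We consider scalar agents starting at rest on a connected undirected graph, and treat the expiry of a neighbor's control conservatively. For $\sigma<1$ we prove that the agents converge to a common point and always stay within $21\sqrt{2RV_0}/(1-\sigma)$ of a fixed point of their initial hull. Here $R$ is the largest effective resistance and $V_0$ is the initial value of the objective. The bound involves no timing parameter and is sharp in the worst case up to an absolute constant. The initial spread alone gives no bound: for each $\sigma\in(0,1)$, suitable graphs and timing parameters put the rendezvous polynomially many spreads away. When neighbors never move simultaneously, the exponent of this growth tends to zero with $\sigma$. Finally, if agents may count on their neighbors not stopping, the same triggering inequality allows a large enough team to reach consensus while escaping to infinity.

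## 1 Introduction

Consider submarines that can exchange information only by surfacing and contacting a cloud server. In the algorithm of [1], each vehicle posts its plan together with a promise that bounds its future speed. It then dives for as long as it can certify that its *net* effect on a disagreement function $V$ is favorable. A parameter $\sigma\in[0,1]$ determines how long it continues after its instantaneous effect may have become unfavorable.

The analysis in [1] concerns the differences $x_i-x_j$. It does not say where the vehicles meet, or whether their positions stay bounded. In the simulation of [1], for instance, the initial average is $4$ and the agents meet near $3.04$. Since $V$ is translation invariant, and a move of length $\delta$ may lower it by only order $\delta^2$, a decrease of $V$ does not obviously limit how far the team travels. This paper determines how large an operating region the team needs.

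*Literature review:* Coordination through a cloud is studied in [1–4], and promises originate in team-triggered control [5]. These works focus on convergence and on excluding Zeno behavior. We know of no bound on the rendezvous under the net-contribution trigger of [1].

If agents move one at a time, the dynamics become successive over-relaxation in an arbitrary order, which is a product of relaxed projections. The closest earlier results are Meshulam's theorem that such products have bounded orbits for finitely many affine subspaces [6], and the Güntürk–Thao theorem that the orbits have finite length for linear subspaces [7]. Recent extensions appear in [8, 9]. Their constants depend on the number and relative position of the subspaces, and they do not cover overlapping motions. Our bound covers overlapping motions and has an absolute constant.

Several of our tools are borrowed. Adding unspent credit to a Lyapunov function is the idea of dynamic triggering [10]. The regularization path in Section 3.3 is related to the signed gradient flow of [11], and its monotonicity is a form of the boundary lemma of [12]. Section 3.5 follows Stein's method of analytic interpolation [13].

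*Statement of contributions:* Our main contribution is a confinement theorem that is uniform over graphs and schedules (Theorem 3.1). It rests on a nonlinear center of the team that can move only when the agents do work (Proposition 3). We sharpen the theorem for agents that take turns (Theorem 3.3), and deduce a dimension-free form of Meshulam's theorem for nonobtuse simplices (Corollary 3.4). Three constructions then show that:

- the factor $1/(1-\sigma)$ is necessary;
- the rendezvous can lie polynomially many initial spreads away;
- confinement fails if plans need not be safe against neighbors stopping.

## 2 Problem Statement

We consider $N\ge2$ agents with dynamics $\dot x_i=u_i\in\mathbb R$ on a connected undirected graph with edge set $E$, degrees $d_i$ and Laplacian $L$. Write

$$y=Lx,\qquad V(x)=\tfrac12x^TLx,\qquad \dot V_i=u_iy_i,\qquad \Delta(x)=\max_ix_i-\min_ix_i .$$

Then $\dot V=\sum_i\dot V_i$. We call $\Delta$ the *spread*. Let $L^+$ be the pseudoinverse of $L$, and let $R=\max_{i,j}(e_i-e_j)^TL^+(e_i-e_j)$ be the largest effective resistance. It is the best constant in

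$$\Delta(x)^2\le 2RV(x).\tag{1}$$

We assume that $x(0)$ is not a consensus and put

$$r=\sqrt{2RV(x(0))},\qquad \Delta_0=\Delta(x(0)),\qquad K=r/\Delta_0 .$$

Note that $1\le K\le\sqrt{R|E|}<N^{3/2}$.

### 2.1 Cloud communication model

We recall Algorithm 1 of [1], which we call the *cloud algorithm*. Its parameters are $\sigma_i\in[0,1]$, finite dwell times $T_i^{\rm dwell}>0$, and a finite $t_{\max}>0$.

When agent $i$ surfaces at time $a$, it reads its neighbors' plans and promises, computes $y_i(a)$, and posts the promise $M_i=|y_i(a)|$. Its velocity $u_i$ is $-y_i(a)$, clipped in magnitude so as to respect the promise that each neighbor last read from it. If $u_i=0$, it rests for time $t_{\max}$ and resurfaces.

Otherwise it forms a continuous piecewise affine bound $g$ on $\dot V_i$, with $g(a)=u_iy_i(a)$. A neighbor $j$ with current velocity $u_j$ and next surfacing time $t_j^{\rm next}$ contributes the slope

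$$u_i^2-u_iu_j\ \text{ before }t_j^{\rm next},\qquad u_i^2+|u_i|M_j\ \text{ after }t_j^{\rm next}.\tag{2}$$

The agent then computes

$$T^\star=\inf\{t\ge a:g(t)>0\},\qquad T^{\rm total}=\inf\Big\{t\ge a:\int_a^tg>0\Big\},\tag{3}$$

and $t^{\rm ideal}=(1-\sigma_i)T^\star+\sigma_iT^{\rm total}$. If $t^{\rm ideal}>a+t_{\max}$, it moves until $a+t_{\max}$ and resurfaces. Otherwise its control expires at $t^{\rm ideal}$, and it rests until it resurfaces at $\max\{t^{\rm ideal},a+T_i^{\rm dwell}\}$.

We fix two details that [1] leaves open.

1. Each agent rests until a posted first surfacing time and has a positive initial promise, regarded as read by its neighbors. Simultaneous surfacings are served in some order.
2. If a moving neighbor's control will expire before $t_j^{\rm next}$, its slope between these two times is $\max\{u_i^2-u_iu_j,\,u_i^2\}$. Thus the slope in (2) is raised when the expiry makes this necessary, and is never lowered.

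The second convention has no effect if the dwell times are never active, or if neighbors never move simultaneously.

**Problem 1.** Given the graph, $x(0)$ and $\sigma=\max_i\sigma_i$, bound the positions of the agents and their rendezvous point, uniformly over all timing parameters.

## 3 Bounding the Rendezvous

### 3.1 Admissible executions

In an *execution*, each agent rests except during its *legs*. These are nonoverlapping compact intervals of positive length, on each of which its velocity is a nonzero constant. Only finitely many legs start in any bounded interval. We number the legs $[a_n,b_n]$ of all agents in the order in which they are planned, so $a_1\le a_2\le\cdots$.

The *truncation* $x^{(k)}$ is the execution in which legs $1,\dots,k$ are completed and all later legs are cancelled.

**Definition 1.** An execution is *$\sigma$-admissible* if each leg $n$, say of agent $i$ with velocity $u$, has a continuous convex function $g$ on $[a_n,\infty)$ with $g(a_n)<0$ such that:

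- (a) $b_n\le(1-\sigma)T^\star+\sigma T^{\rm total}$, with the times defined by (3) and no restriction if $T^\star=\infty$;
- (b) $uy_i(t)\le g(t)$ on $[a_n,b_n]$ along every truncation $x^{(k)}$ with $k\ge n$.

Taking $k$ large shows that (b) also holds along $x$ itself. Truncations of an admissible execution are admissible. Condition (b) reflects the fact that a promise $|u_j|\le M_j$ always leaves agent $j$ free to stop.

**Proposition 1.** *Every run of the cloud algorithm with all $\sigma_i\le\sigma$ is $\sigma$-admissible.*

*Proof.* See Appendix A. ∎

For the rest of this section, $0\le\sigma<1$.

### 3.2 Accounting for credit

The function $V$ need not be monotone when $\sigma>0$, so we add to it the credit that agents have earned and not yet spent.

**Proposition 2.** *On a leg $[a,b]$ of agent $i$ in a $\sigma$-admissible execution, let $A(t)$ and $B(t)$ be the integrals over $[a,t]$ of the negative and positive parts of $\dot V_i$, respectively. Then*

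$$B(t)\le\sigma^2A(t)\quad(a\le t\le b),\qquad A(b)\ge\tfrac14|g(a)|(b-a).$$

*Proof.* See Appendix B. ∎

Put $\eta=(1-\sigma^2)/(1+\sigma^2)$, so that $1-\sigma\le\eta\le1$. The *credit* of leg $n$ is

$$c_n(t)=-\int_{a_n}^t\big(\dot V_i+\eta|\dot V_i|\big)=(1+\eta)\big(\sigma^2A(t)-B(t)\big)\ge0 .$$

Define

$$U(t)=V(x(t))+\sum_{n:\,a_n\le t<b_n}c_n(t).$$

For $s\le t$, let $W(s,t)=\int_s^t\sum_i|\dot V_i|$ be the *work*. Let $\Phi(s,t)=\sum_{s<b_n\le t}c_n(b_n)$ be the credit discarded at the ends of legs. Directly from the definitions,

$$U(s)-U(t)=\eta W(s,t)+\Phi(s,t).\tag{4}$$

Hence $U$ is nonincreasing, $U\ge V$, and $U(0)=V(x(0))$.

### 3.3 A center that only work can move

An agent with $y_i\approx0$ can shift the average while doing almost no work. We therefore need a center whose sensitivity to $x_i$ is at most proportional to $|y_i|$. For $\lambda\ge0$, define

$$\rho(x,\lambda)=\operatorname*{arg\,min}_{\rho\perp\mathbf 1}\Big\{\tfrac12\rho^TL^+\rho-\rho^Tx+\lambda\|\rho\|_1\Big\},\tag{5}$$

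and set

$$v_i(x)=\int_0^\infty|\rho_i(x,\lambda)|\,d\lambda,\qquad G(x)=\sum_iv_i(x)x_i .$$

**Proposition 3.** *The weights $v_i$ are invariant under translations $x\mapsto x+p\mathbf 1$, and $\sum_iv_i=V$. Along every continuous piecewise affine path,*

$$|G(x(t))-G(x(s))|\le\int_s^t\Big(\|x\|_\infty+\tfrac32\Delta(x)\Big)\sum_i|\dot V_i| .\tag{6}$$

*Proof.* See Appendix C. ∎

Our center is $m(x)=G(x)/V(x)$, a convex combination of the positions.

### 3.4 Confinement

We first record that the algorithm dissipates all of $U$.

**Proposition 4.** *Under the cloud algorithm with all $\sigma_i\le\sigma<1$, we have $U(t)\to0$. This remains true if one agent never resurfaces after its first leg, provided the promises that it last read are positive.*

*Proof.* See Appendix D. ∎

We can now state the main result.

**Theorem 3.1.** *Let $0\le\sigma<1$. Every $\sigma$-admissible execution satisfies*

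$$|x_i(t)-m(x(0))|\le\frac{21}{1-\sigma}\sqrt{2RV(x(0))}\qquad\text{for all }i\text{ and }t.\tag{7}$$

*If the spread along every truncation is at most some $D\le r$, the right side can be replaced by $\frac{21}{1-\sigma}D\,(1+\log(r/D))$. Under the cloud algorithm with all $\sigma_i\le\sigma$, the states also converge to a common limit $x_\infty$.*

*Proof.* By (1) and (4), $D=r$ is always allowed, so it suffices to prove the refined bound. Put

$$r_n=\sqrt{2RU(a_n)},\qquad D_n=\min\{r_n,D\}.$$

Then $r=r_1\ge r_2\ge\cdots$. Each $r_n$ is positive, because $y\neq0$ at the start of a leg.

*Step 1: all current plans fit in a short interval.* Let agent $i$ own leg $n$, and let $p=x_i(a_n)$. The truncations $x^{(n-1)}$ and $x^{(n)}$ agree with $x$ up to time $a_n$ and have the same value of $U$ there. By (1) and (4), both have spread at most $D_n$ from then on.

In $x^{(n-1)}$, agent $i$ stays at $p$ forever. All other agents therefore stay in $[p-D_n,p+D_n]$. Their paths are the same in $x^{(n)}$, where agent $i$ moves monotonically from $p$ and remains within $D_n$ of them. Hence an interval $I_n$ of length $3D_n$ contains $x_j^{(n)}(t)$ for all $j$ and all $t\ge a_n$. Also $x=x^{(n)}$ on $[a_n,a_{n+1}]$, or on $[a_n,\infty)$ if leg $n$ is the last.

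*Step 2: the center of energy and credit moves slowly.* Let $z_k$ be the position at which leg $k$ ends, and define

$$m_n=\frac1{U(a_n)}\Big(G(x(a_n))+\sum_{k:\,a_k\le a_n<b_k}c_k(a_n)z_k\Big).$$

This is a convex combination of current positions and destinations. A leg has zero credit when it starts, so $m_1=m(x(0))$ and $m_n,m_{n+1}\in I_n$.

On $[a_n,a_{n+1}]$ consider

$$Q(t)=G\big(x(t)-m_{n+1}\mathbf 1\big)+\sum_{k:\,a_k\le t<b_k}c_k(t)(z_k-m_{n+1}).$$

Since $G(x-p\mathbf 1)=G(x)-pV(x)$ for all real $p$, we have

$$Q(a_{n+1})=0,\qquad Q(a_n)=U(a_n)(m_n-m_{n+1}).$$

Let $W$ and $\Phi$ refer to this interval. By (6), the first term of $Q$ changes by at most $\frac92D_nW$. Credit changes at a rate of at most $2|\dot V_j|$ for its owner $j$, so the sum changes by at most $6D_nW+3D_n\Phi$. Using (4),

$$|m_{n+1}-m_n|\le\frac{21D_n}{2\eta}\cdot\frac{r_n^2-r_{n+1}^2}{r_n^2}\le\frac{21}{\eta}\cdot\frac{D_n}{r_n}\,(r_n-r_{n+1}).$$

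*Step 3: summation.* Let $\psi(s)=\int_0^s\min\{1,D/\tau\}\,d\tau$. The last bound is at most $\frac{21}\eta(\psi(r_n)-\psi(r_{n+1}))$, and $D_n\le\psi(r_n)$. Given $t\ge a_n$, let $k$ be the last leg with $a_k\le t$. Then

$$|x_j(t)-m_n|\le3D_k+\frac{21}\eta\big(\psi(r_n)-\psi(r_k)\big)\le\frac{21}\eta\psi(r_n)\le\frac{21}\eta r_n .\tag{8}$$

Taking $n=1$ proves the bound for $t\ge a_1$, since $\psi(r)=D(1+\log(r/D))$ and $\eta\geq 1-\sigma$. Before the first leg, the distance is at most $\Delta_0\le D$.

Finally, consider the cloud algorithm. If there are infinitely many legs, Proposition 4 gives $r_n\to0$, and (8) shows that the states have a common limit. Otherwise the states are eventually constant, and $V\to0$ makes them equal. ∎

**Remark 3.2.** The proof of the bounds also applies to graphs with positive edge weights. For $\sigma=0$ the initial hull is invariant: $\dot V_i<0$ inside every leg, so an agent at the maximum cannot move up and an agent at the minimum cannot move down. •

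### 3.5 Agents that take turns

Call an execution *sequential* if the legs of neighbors never overlap. Each leg, or initial part of a leg, then acts as a relaxation step

$$x_i\leftarrow x_i-(1+s)\,y_i/d_i .\tag{9}$$

For $s>0$ this step has $B=s^2A$, so admissibility gives $s\in[-1,\sigma]$. Conversely, any sequence of such steps is realized by a $\sigma$-admissible execution: omit the null steps, and take $g$ to be the affine continuation of $\dot V_i$.

In units of $\Delta_0$, the bound (7) grows like $K$. For sequential executions the exponent is strictly smaller.

**Theorem 3.3.** *Let $0<\sigma<1$ and $\alpha=\frac4\pi\arctan\sqrt\sigma$. Every sequential $\sigma$-admissible execution satisfies*

$$\Delta(x(t))\le K^\alpha\Delta_0,\qquad |x_i(t)-m(x(0))|\le\frac{21}{1-\sigma}K^\alpha(1+\log K)\,\Delta_0 .$$

*Proof.* The state $x(t)$ results from finitely many steps (9). For $\zeta\in\mathbb C$, replace each positive parameter $s$ by $\zeta s/\sigma$ and keep the others. Let $f(\zeta)$ be the resulting difference $x_i-x_j$. It is a polynomial in $\zeta$, and $f(\sigma)=x_i(t)-x_j(t)$.

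A step with complex parameter $s$ changes $x^*Lx$ by $-(1-|s|^2)|y_i|^2/d_i$. Applying (1) to real and imaginary parts gives $|f|\le r$ for $|\zeta|\le1$. For $\zeta\in[-1,0]$, every step takes a convex combination, so $|f|\le\Delta_0$.

On the half-disc $\{|w|<1,\ \operatorname{Re}w>0\}$, the function $\log|f(w^2)/\Delta_0|$ is subharmonic and bounded above. It is at most $0$ on the diameter and at most $\log K$ on the arc. The bounded harmonic function $\frac4\pi\operatorname{Re}\arctan w$ equals $0$ on the diameter and $1$ on the arc, apart from the two corners. The maximum principle at $w=\sqrt\sigma$ gives $|f(\sigma)|\le K^\alpha\Delta_0$.

Truncations are also sequential, so Theorem 3.1 applies with $D=K^\alpha\Delta_0$. ∎

Fiedler's correspondence between Laplacians and simplices [14] gives a geometric consequence.

**Corollary 3.4.** *Let $\Sigma$ be a full-dimensional Euclidean simplex with no obtuse dihedral angle. Starting in $\Sigma$, apply relaxed projections onto its facet hyperplanes in any order, with relaxation parameters in $[0,1+\sigma]$, where $0\le\sigma<1$. In every dimension, the orbit stays within $21\operatorname{diam}(\Sigma)/(1-\sigma)$ of $\Sigma$.*

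*Proof.* Let $\nu_i$ be the gradient of the $i$th barycentric coordinate. The Gram matrix $L_{ij}=\nu_i\cdot\nu_j$ has nonpositive off-diagonal entries and kernel $\mathbb R\mathbf 1$, so it is a connected weighted Laplacian. An affine function $f$ with vertex values $x$ has $|\nabla f|^2=x^TLx$. Hence $\sqrt R=\operatorname{diam}\Sigma$.

Composing $f$ with the relaxed projection onto facet $i$ changes its vertex values by (9), with $d_i=L_{ii}$. Apply (7) to the projections in reverse order. At each point of the orbit this gives

$$f\le\max_\Sigma f+\frac{21\operatorname{diam}\Sigma}{1-\sigma}\,|\nabla f|.$$

Since $f$ is arbitrary, the distance bound follows. ∎

## 4 Examples

### 4.1 The dependence on $\sigma$

Take two agents with $x(0)=(0,1)$, first surfacing times $0$ and $2$, and initial promises $1$. Set $\sigma_i=\sigma$ and $T_i^{\rm dwell}=t_{\max}=4$.

Whenever an agent surfaces, its neighbor will rest for the next two time units. Thus $T^\star=a+1$ and $T^{\rm total}=a+2$, and the leg is the step (9) with $s=\sigma$. The gap at surfacing times never grows, so no clipping occurs. The agents leapfrog, and the $n$th leg ends at $1+\sigma+\dots+\sigma^n$.

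Here $r=1$ and $m(x(0))=\frac12$, so for $\sigma<1$,

$$x_\infty-m(x(0))=\frac{1+\sigma}{2(1-\sigma)}\,r .$$

Hence the coefficient in (7) is optimal within a factor of $42$ for every $\sigma<1$. At $\sigma=1$ the pair escapes to infinity, with gap $1$ at every surfacing. This endpoint must therefore be excluded from the convergence theorem of [1].

### 4.2 A distant rendezvous

For $0<\sigma<1$, define $\beta\in(0,1)$ by

$$H(\beta/2)=\log(1+\sigma),\qquad H(p)=-p\log p-(1-p)\log(1-p).$$

**Theorem 4.1.** *For each $\sigma\in(0,1)$ there is $c>0$ with the following property. For infinitely many $N$, there are an unweighted graph on $N$ agents, a state $x(0)\in\{0,1\}^N$, initial promises and timing parameters for which the cloud algorithm with all $\sigma_i=\sigma$ has $x_\infty\ge cN^\beta$.*

*Proof.* Let $q=\sqrt{(2-\beta)/\beta}>1$. The definition of $\beta$ gives

$$(1+\sigma)\frac{q^2}{q^2+1}=q^\beta.$$

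For $k\ge2$, take layers $j=0,\dots,k$ of sizes $N_j=\lceil q^{k-j}\rceil$, and join consecutive layers completely. Then $N\le2q^{k+1}/(q-1)$, and the last layer is a single agent $o$. Start layer $0$ at $1$ and all others at $0$.

Layer $j\ge1$ first surfaces at time $2j$, and layer $0$ at time $2k+2$. Set $t_{\max}$ and the dwell times equal to $2k+2$, except that $o$ has a dwell time $T\ge2k+2$ chosen below. Take initial promises large enough that no first leg is clipped.

When an agent in layer $j\geq1$ first surfaces, its neighbors are scheduled to rest for at least two time units. It computes $T^\star=a+1/d_i$ and $T^{\rm total}=a+2/d_i$, so it performs (9) with $s=\sigma$. Layer $j$ therefore reaches the position

$$h_j=(1+\sigma)\frac{N_{j-1}}{N_{j-1}+N_{j+1}}\,h_{j-1},\qquad h_0=1,\quad N_{k+1}=0 .$$

For $j<k$ and $l=k-j-1$, the fraction is at least $\frac{q^2}{q^2+1}(1+q^{-l})^{-1}$. Since $\prod_{l\ge0}(1+q^{-l})$ is finite,

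$$h_k\ge c_1q^{\beta k}\ge c_2N^\beta,$$

with positive constants depending only on $\sigma$.

It remains to bring the other agents to $h_k$. First let $T=\infty$. The promises that $o$ read from layer $k-1$ are positive, so Proposition 4 gives $U\to0$. Any finite initial list of legs of this run is unchanged for sufficiently large finite $T$, because each leg has a finite $T^{\rm total}$.

If the run has finitely many legs, they end in consensus at $h_k$ and we are done. Otherwise choose $n$ with $a_n>2k+2$ and $21r_n/\eta\le h_k/4$. Choose a finite $T>a_n$ that preserves the first $n$ legs. By (8), both $x_o(a_n)=h_k$ and $x_\infty$ lie within $h_k/4$ of $m_n$. Hence $x_\infty\ge h_k/2$. ∎

**Remark 4.2.** The long dwell time of $o$ only makes the excursion permanent. The excursion itself is sequential. Spreading a unit flow evenly over successive layers shows that $R$ is bounded in terms of $\sigma$, so $K=O(N)$. The optimal exponent in Theorem 3.3 therefore lies in $[\beta,\alpha]$. It is strictly between $0$ and $1$, tends to $0$ as $\sigma\to0$, and tends to $1$ as $\sigma\to1$. For the value $\sigma=0.75$ used in [1], $\beta\approx0.495$ and $\alpha\approx0.909$. •

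### 4.3 Neighbors that may not stop

One might try to lengthen dives by using tighter promises, which commit an agent to keep moving. Call an execution *weakly $\sigma$-admissible* if Definition 1 holds with (b) required only along the execution itself. Proposition 2 and (4) remain valid for such executions, but confinement fails.

**Theorem 4.3.** *Let $0<\sigma<1$ and $N\ge5+2/\sigma$. On the complete graph there is a weakly $\sigma$-admissible execution with $x_i(t)-t\to0$ for every $i$.*

*Proof.* The agents take turns leading, as cyclists do. Let $n=N-1$. After shifting time and space equally, we may start the clock at $t=-n$. For $k\geq1$, put $\ell_k(t)=4^{-k}(t-k)$.

Agent $i\le n$ takes the turns $k\equiv i\pmod n$. Turn $k$ is a leg $[\tau_k,k+2]$ along the line $x_i=t+\ell_k(t)$. For $k<n$, set $\tau_k=-n$. Agent $n$ starts at rest at position $3$. For $k\ge n$, the agent rests until the line $t+\ell_k(t)$ reaches it from below, and this defines $\tau_k$. Its resting position is at most $k-n+3$, so $\tau_k<k-n+4$. Thus in all cases

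$$k-\tau_k\ge n-4\ge2/\sigma.$$

Agent $N$ follows $x_N=Nt-\sum_{i\le n}x_i$. The average is then $t$, and $y_i=N(x_i-t)$.

On turn $k$, take $g=N(1+4^{-k})\ell_k$, which equals $\dot V_i$ there. Then $T^\star=k$ and $T^{\rm total}=2k-\tau_k$. Condition (a) reads $2\le\sigma(k-\tau_k)$, which holds.

For agent $N$, we claim that $S(t)=\sum_{i\le n}(x_i-t)$ is positive. For $t\le2$,

$$S(t)=3-t+\sum_{k<n}\ell_k(t).$$

This is decreasing in $t$, and $S(2)\ge1-\sum_{j\ge1}j4^{-j}=\frac59$. For $t\in[k+1,k+2)$ with $k\ge1$, the current or next turns of the $n$ agents are $k,\dots,k+n-1$. Each agent is on or above its line, so

$$S(t)\ge4^{-k}\Big(1-\sum_{j\ge1}j4^{-j}\Big)>0.$$

Hence $y_N=-NS<0$, while $u_N\ge1-\sum_{k\ge1}4^{-k}>0$. Each affine piece of $x_N$ is therefore a leg satisfying the definition with $g$ a negative constant.

Finally, $|x_i-t|\le2n4^{-k}$ on turn $k$, and $x_i-t$ is monotone during rests. So $x_i-t\to0$ for $i\le n$, and then also for $i=N$. ∎

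This execution does not obey the speed limit $|u_i|\le|y_i(a)|$ of the cloud algorithm. However, weak admissibility is invariant under rescaling time, and any finite portion can be slowed down until the limit holds. Imposing that limit therefore does not restore a bound.

## 5 Conclusion

We have shown that the net-contribution trigger confines the team to a radius of order $\sqrt{RV(x(0))}/(1-\sigma)$, whatever its timing parameters, and that this order is attained. Any $\sigma\in(0,1)$ allows a rendezvous polynomially many initial spreads away. Confinement relies on each plan remaining safe if the other agents stop when their current legs end.

We have not determined the exact exponent between $\beta$ and $\alpha$, or whether an exponent below one holds when neighbors move simultaneously. Vector-valued states also remain open.

## A Proof of Proposition 1

Surfacings of agent $i$ are at least $\min\{t_{\max},T_i^{\rm dwell}\}$ apart, so legs do not accumulate. For leg $n$, use the algorithm's function $g$. It has $g(a_n)=-|u_i||y_i(a_n)|<0$. Since $|u_j|\le M_j$,

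$$u_i^2-u_iu_j\le\max\{u_i^2-u_iu_j,u_i^2\}\le u_i^2+|u_i|M_j .$$

Thus $g$ is convex. Condition (a) follows from $\sigma_i\le\sigma$ and $T^\star\le T^{\rm total}$.

In a truncation $x^{(k)}$ with $k\ge n$, neighbor $j$ follows its posted plan until $t_j^{\rm next}$. Afterwards its velocity is either its actual velocity or zero. Until $i$ resurfaces, both have magnitude at most the promise $M_j$ that $i$ read. Therefore

$$\frac d{dt}(u_iy_i)=\sum_{j\sim i}(u_i^2-u_i\dot x_j)\le g'$$

almost everywhere on the leg. Integrating from $a_n$ gives (b). ∎

## B Proof of Proposition 2

For $t\le T^\star$ we have $B(t)=0$. Suppose $T^\star<\infty$. By convexity, $g$ is negative before $T^\star$, vanishes there, and grows at least linearly afterwards. Hence $\theta=T^{\rm total}-T^\star$ is finite and $\int_a^{T^{\rm total}}g=0$.

Convexity also gives $g(T^\star+\sigma s)\le\sigma g(T^\star+s)$ for $s\ge0$. So for $T^\star<t\le b$,

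$$B(t)\le\int_0^{\sigma\theta}g(T^\star+s)\,ds\le\sigma^2\int_0^{\theta}g(T^\star+s)\,ds=\sigma^2\int_a^{T^\star}(-g)\le\sigma^2A(t).$$

By Jensen's inequality, $\int_a^{2T^\star-a}g\ge0$, so $b\le T^{\rm total}\le2T^\star-a$. Thus $g\le0$ at the midpoint of the leg, which also holds if $T^\star=\infty$. On the first half of the leg, $g$ lies below the chord from $g(a)$ to $0$. Integrating gives $A(b)\ge|g(a)|(b-a)/4$. ∎

## C Proof of Proposition 3

*Basic properties.* The objective in (5) is strongly convex on $\mathbf 1^\perp$. Its minimizer is characterized by

$$\rho=L(x-\lambda w),\qquad w\in[-1,1]^N,\qquad w_i=\operatorname{sgn}\rho_i\ \text{ if }\rho_i\ne0 .\tag{10}$$

Hence $\rho$ is invariant under translations of $x$, $\rho(x,0)=y$, and $\rho(x,\lambda)=0$ for $\lambda\ge\Delta(x)/2$.

For two sets of data, $(\rho-\rho')^T(w-w')\ge0$. So (10) gives

$$(\rho-\rho')^TL^+(\rho-\rho')\le\|\rho-\rho'\|_1\big(\|x-x'\|_\infty+|\lambda-\lambda'|\big).$$

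Thus $\rho$ is Lipschitz in $(x,\lambda)$, and $G$ is locally Lipschitz.

Let $\phi(\lambda)$ be the minimum value in (5). Comparing the minimizers at nearby values of $\lambda$ gives $\phi'(\lambda)=\|\rho(x,\lambda)\|_1$. Since $\phi(0)=-V$ and $\phi=0$ for large $\lambda$, we obtain $\sum_iv_i=V$.

*Derivatives for a fixed sign pattern.* Put $J(x,\lambda)=\sum_j|\rho_j|x_j$, so that $G=\int_0^\infty J\,d\lambda$. We claim that for almost every $(x,\lambda)$,

$$\partial_\lambda|\rho_i|\le0,\qquad |\partial_{x_i}J|\le2|\rho_i|-(\lambda+\|x\|_\infty)\,\partial_\lambda|\rho_i| .\tag{11}$$

Two locally Lipschitz functions that agree on a measurable set have equal derivatives almost everywhere on it. We may therefore work separately on each set where $\operatorname{sgn}\rho$ is a fixed vector $s$, with support $S$. For $i\notin S$, the quantities $\rho_i$ and $\partial_\lambda|\rho_i|$ vanish almost everywhere on this set. If $S$ is empty, then $J=0$ there and (11) follows.

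Otherwise $|S|\ge2$. By (10), the vector $x-\lambda w$ equals $x-\lambda s$ on $S$ and is harmonic off $S$. So

$$\rho_S=\Lambda(x_S-\lambda s_S),$$

where $\Lambda$ is the Schur complement of $L$ onto $S$. The Schur complement of a connected Laplacian is again a Laplacian [15]. Denote its weights by $\kappa_{ij}=\kappa_{ji}\ge0$.

For $i\in S$, let $O_i=\{j\in S:s_j=-s_i\}$ and $k_i=\sum_{j\in O_i}\kappa_{ij}$. Then

$$|\rho_i|=s_i\sum_{j\in S}\kappa_{ij}(x_i-x_j)-2\lambda k_i,\qquad \partial_\lambda|\rho_i|=-2k_i .$$

On our set, $J=\sum_{j\in S}s_jx_j\,[\Lambda(x_S-\lambda s_S)]_j$. This does not involve $x_i$ for $i\notin S$, which proves (11) for those $i$. For $i\in S$,

$$\partial_{x_i}J=|\rho_i|+\sum_{j\in S}\kappa_{ij}(s_ix_i-s_jx_j)=2|\rho_i|+2\lambda k_i+2s_i\sum_{j\in O_i}\kappa_{ij}x_j ,$$

which proves (11) in the remaining case.

*Integration.* By Fubini's theorem and (11), for almost every $x$ the function $\lambda\mapsto|\rho_i|$ decreases from $|y_i|$ to $0$ on $[0,\Delta/2]$. Integrating (11) over this interval gives

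$$|\partial_{x_i}G|\le\Delta|y_i|+\big(\tfrac12\Delta+\|x\|_\infty\big)|y_i|=\big(\|x\|_\infty+\tfrac32\Delta\big)|y_i|$$

for almost every $x$.

To pass to an arbitrary path, convolve $G$ with a smooth, nonnegative, compactly supported approximate identity. The partial derivatives of the convolution are bounded everywhere by the convolutions of the right side. That right side is continuous in $x$. Integrating along the path and passing to the locally uniform limit yields (6). ∎

## D Proof of Proposition 4

On each leg, $u_i^2\le|g(a)|$. Proposition 2 and (4) give

$$\int_0^\infty\|u\|_2^2\le4W(0,\infty)\le4V(x(0))/\eta .\tag{12}$$

By the Cauchy–Schwarz inequality, the distance traveled during a window of fixed length tends to zero as the window moves to infinity.

Since $V\le V(x(0))$, all speeds and promises are bounded by some $\bar u$. The slope of $g$ is then at most $2d_i\bar u|u_i|$. A leg starting at time $a$ therefore lasts at least

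$$\min\{|y_i(a)|/(2d_i\bar u),\ t_{\max}\}.$$

Let $\bar T$ bound the intervals between surfacings of the agents that keep surfacing, and let $i$ be one of these agents. Suppose $|y_i(t)|\ge2\varepsilon>0$ for arbitrarily large $t$. For large such $t$, we have $|y_i|\ge\varepsilon$ throughout $[t,t+4\bar T]$. Every promise that $i$ posts in this window is then at least $\varepsilon$.

Agent $i$ surfaces in $[t,t+\bar T]$, and every active neighbor surfaces in $(t+\bar T,t+2\bar T]$. When $i$ surfaces in $(t+2\bar T,t+3\bar T]$, its speed is therefore at least $\min\{\varepsilon,M\}$. Here $M>0$ is the smallest promise last read by the agent that never resurfaces, and $M=\infty$ if there is none. The duration of this leg is also bounded below independently of $t$, which contradicts (12).

Thus $y_i\to0$ for all agents except possibly one. Since $\sum_iy_i=0$, we get $y\to0$, and hence $V\to0$. Finally, legs last at most $t_{\max}$, so the outstanding credit at time $t$ is at most $W(t-t_{\max},t)$, which tends to zero. Hence $U\to0$. ∎
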